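\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage{natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\xin}{X_{i:n}}

\begin{document}

\noindent{\sf\LARGE A short proof of Gribkova's bound\\[2mm]
for absolute moments of order statistics}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract.} {\small
Let $\xin$ be the $i$th order statistic of an i.i.d.\ real sample with
$0<\E|X_1|^{\delta}<\infty$, and let $\rho=k/\delta$, where $k,\delta>0$.
Gribkova's inequality bounds $\E|\xin|^k$ in terms of $\E|X_1|^{\delta}$ for
$\rho\le i\le n-\rho+1$. We prove it in a few lines by comparing
$|\xin|^{\delta}$ with one sum and one product. The resulting constant is $1$
for $\rho\le1$ and $e^{\rho}$ for $\rho>1$. This yields the published constant
$2\sqrt{\rho}\,e^{\rho+7/6}$ whenever the latter is at least $1$, that is, for
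$\rho\ge0.0231\ldots$\,. For smaller $\rho$ the inequality is false with the
published constant, and $1$ is the best replacement.}

\bigskip
\noindent{\bf MSC:} 62G30, 60E15.

\bigskip\bigskip
\noindent Consider a sample $X_1,\dots,X_n$ of independent real random variables
with the same law, and write $X_{1:n}\le\dots\le X_{n:n}$ for its increasing
rearrangement. Fix $k,\delta>0$. Throughout we assume
$0<\E|X_1|^{\delta}<\infty$; in the two excluded cases the bounds below hold
trivially with $\le$ in place of $<$. Our notation is
\[
\rho=\frac k\delta,\qquad g(u)=u(1-u),\qquad
K(\rho)=\begin{cases}1,&\rho\le1,\\ e^{\rho},&\rho>1.\end{cases}
\]

\bigskip
\noindent{\bf Theorem 1.} {\it If the integers $n$ and $i$ satisfy
$\rho\le i\le n-\rho+1$, then
\begin{equation}\label{main}
\E|\xin|^k<K(\rho)
\left\{\frac{\E|X_1|^{\delta}}{g\bigl(i/(n+1)\bigr)}\right\}^{\rho}.
\end{equation}
In particular, $K(\rho)$ may be replaced by
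$C(\rho)=2\sqrt{\rho}\exp(\rho+7/6)$ whenever $C(\rho)\ge1$.}

\bigskip
\noindent{\bf Consequence.} {\it If $0<\alpha<\beta<1$ and
$\rho\le n\alpha<i<n\beta\le n-\rho+1$, then
\[
\E|\xin|^k<K(\rho)
\left\{\frac{2\,\E|X_1|^{\delta}}{\alpha(1-\beta)}\right\}^{\rho}.
\]}

\bigskip
Theorem~1 of \citet{gri95} states \eqref{main} with the constant $C(\rho)$, for
all $\rho>0$, under the further assumption $n\ge2\rho+1$. That assumption is not
needed here. On the other hand, the proviso $C(\rho)\ge1$, which means
$\rho\ge0.0231\ldots$\,, is a necessary correction. For $X_1\equiv1$, $n=3$,
$i=2$ and $\rho=0.01$, the published inequality reads $1<0.657\ldots$\,, and the
Remark below shows that it fails for every $\rho$ with $C(\rho)<1$. Thus
Theorem~1 contains the published statement for every $\rho$ for which that
statement is true. The original proof writes the moment as a beta integral and
uses the inequalities of Chebyshev and H\"older and Stirling's bounds, in a
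series of cases depending on $i$ and on the integer part of $\rho$. An
application of the inequality to trimmed means is given in \citet{gri16}.
Finiteness of the moment in this range of $i$ goes back to \citet{sen59}.

The closest work is that of \citet{pap97,pap21}, who found the optimal bounds for
nonnegative samples with given $n$ and $i$, in general in terms of the root of an
equation. In Theorem~1 of the later paper he bounds the $m$th power of the $m$th
largest observation by the $m$th elementary symmetric polynomial of the sample,
and then uses independence. He does not discuss \eqref{main}, but its case
$\rho>1$ can be deduced from that theorem by passing to absolute values,
estimating $\binom nm$ and applying Jensen's inequality. The product
in~\eqref{key} below is a variant of his idea. It is the generating function of
those polynomials, used as in the familiar Chernoff bound, and it removes both
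the sum over subsets and the binomial estimate. The other inequality
in~\eqref{key} is Markov's inequality for the empirical distribution. The proof
uses no result from the papers cited.

\bigskip
\noindent{\bf Proof of Theorem 1.} Put
\[
m=\min(i,\,n-i+1)\ge\rho,\qquad Y_j=|X_j|^{\delta},\qquad Z=|\xin|^{\delta}.
\]
Both sides of \eqref{main} are homogeneous of degree $k$ in the sample, so we may
rescale it to make $\E Y_j=g\bigl(i/(n+1)\bigr)$. Then
$\E Y_j=g\bigl(m/(n+1)\bigr)<m/n$, and \eqref{main} becomes
$\E Z^{\rho}<K(\rho)$.

At least $m$ of the $Y_j$ are greater than or equal to $Z$: those coming from
$X_{i:n},\dots,X_{n:n}$ if $\xin\ge0$, and those coming from
$X_{1:n},\dots,X_{i:n}$ if $\xin<0$. Hence
\begin{equation}\label{key}
mZ\le\sum_{j=1}^nY_j\qquad\text{and}\qquad Z^m\le\prod_{j=1}^n(1+Y_j).
\end{equation}
Taking expectations, and using independence for the product, we get
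\[
\E Z<1\qquad\text{and}\qquad \E Z^m<(1+m/n)^n<e^m .
\]
By Jensen's inequality, $\E Z^{\rho}\le(\E Z)^{\rho}<1$ if $\rho\le1$, and
$\E Z^{\rho}\le(\E Z^m)^{\rho/m}<e^{\rho}$ if $1<\rho\le m$. This is
\eqref{main}. The last assertion follows because $C(\rho)>e^{\rho}$ for
$\rho>1$. The proof is complete.

\bigskip
\noindent{\bf Proof of the Consequence.} Here $\alpha/2<i/(n+1)<\beta$, so the
denominator in \eqref{main} exceeds $\alpha(1-\beta)/2$.

\bigskip
\noindent{\bf Remark.} {\it Even if $n\ge2\rho+1$ is assumed, there is no
$\rho>0$ for which $K(\rho)$ in \eqref{main} can be replaced by a constant less
than $1$. Nor can it be replaced, for all $\rho>1$, by $Ab^{\rho}$ with fixed
$A>0$ and $0<b<e$.}

\medskip
Indeed, fix $k$ and $\delta$, and suppose that \eqref{main} holds with a constant
$c$ for all admissible laws, all $n\ge2\rho+1$ and all $\rho\le i\le n-\rho+1$.
Let $X_1$ equal $-1$ with probability $p\in(0,1)$ and $0$ otherwise, and let
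$S_n$ count the observations equal to $-1$. Then $|\xin|$ is the indicator of
$\{S_n\ge i\}$, and so
\begin{equation}\label{lower}
c\ge\Prob(S_n\ge i)\left\{\frac{g\bigl(i/(n+1)\bigr)}{p}\right\}^{\rho}.
\end{equation}
Take $0<q<p$ and $i=\lceil qn\rceil$, and let $n\to\infty$. The law of large
numbers gives $c\ge\{q(1-q)/p\}^{\rho}$. Letting $q\uparrow p$ and then
$p\downarrow0$, we find that $c\ge1$.

If $\rho$ is an integer, take instead $i=\rho$ in \eqref{lower} and let
$p\downarrow0$ with $n$ fixed. Since
$\Prob(S_n\ge\rho)\sim\binom n\rho p^{\rho}$, we obtain
$c\ge\binom n\rho\,g\bigl(\rho/(n+1)\bigr)^{\rho}$. Letting $n\to\infty$ gives
$c\ge\rho^{\rho}/\rho!$. The second assertion follows, because
$(\rho^{\rho}/\rho!)^{1/\rho}\to e$ as $\rho\to\infty$.

\end{document}
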